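# A SHORT PROOF OF THE STABILITY OF EXACT PENALTY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zaslavski's theorem that the generalized exact penalty property of an equality-constrained problem in a Banach space survives small perturbations of the data. The objective is coercive and Lipschitz on a sufficiently large ball. The constraint function is locally Lipschitz, satisfies a Palais–Smale condition near the constraint level, and has no critical point among the solutions on that level. The proof uses fewer assumptions than the original one and gives a linear distance estimate. It also covers an inequality constraint when the Palais–Smale condition holds on both sides of the level. We show that the published inequality version, which imposes that condition on one side only, is false in every infinite-dimensional Banach space.

*2020 Mathematics Subject Classification:* 90C26, 90C30, 90C48.

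*Key words and phrases:* Ekeland's variational principle, Exact penalty, Palais–Smale condition, Stability.

## 1. INTRODUCTION

Exact penalization, which goes back to Eremin [6] and Zangwill [7], replaces a constrained problem by a single unconstrained one. The problems

$$f(x)\to\min \text{ subject to } g(x)=c,\qquad\qquad f(x)\to\min \text{ subject to } g(x)\le c$$

are replaced by the minimization of $f+\lambda|g-c|$ and of $f+\lambda\max\{g-c,0\}$, respectively.

In a Banach space the minima need not be attained. Zaslavski [8] therefore asked that, for all large $\lambda$, sufficiently accurate approximate solutions of the penalized problem lie near approximate solutions of the constrained problem. This is the generalized exact penalty property. In [9] he proved, under growth, Lipschitz and Palais–Smale assumptions, that it is stable under perturbations of $(f,g,c)$ if the right-hand side is not a critical value of the constraint function. The main theorem of [10], Theorem 2.1 there, allows critical points on the constraint level, provided that they are not solutions.

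For a fixed problem, Dolgopolik [3, Section 3.7] extended the Palais–Smale approach to metric spaces by means of the rate of steepest descent; see also Dolgopolik and Fominyh [4, Section 2]. The stability theorem requires in addition that all constants be uniform over the perturbed problems. We know of no proof of it simpler than the one in [10].

In that proof the penalty coefficient is unrelated to the size of the perturbation. To bound the infimum of the penalty function, one then needs points which satisfy the perturbed constraint exactly. They are obtained in [10, Section 3] by constructing a pseudo-gradient vector field, solving the associated differential equation and applying a nonsmooth mean value theorem. The construction is used twice, once for boundedness and once to identify a limit as a solution.

We show that no such points have to be constructed. We work with the single coefficient $\lambda=k$ and with perturbations of size $k^{-2}$. The relevant feasible points of the *unperturbed* problem then incur a penalty of at most $2/k$, and this one estimate gives both the boundedness and the optimality of the limit. Larger coefficients are handled at the end, by monotonicity. The vector field, the differential equation, the mean value theorem and the subdifferential sum rule all drop out, as do the assumptions of [10] that served the construction.

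The remaining ingredients are not new. Producing almost critical points by Ekeland's principle and passing to a Palais–Smale limit is Zaslavski's scheme [8, 10]. Monotonicity in $\lambda$, and the equivalence of exactness with the equality of optimal values, are standard; see [3] and [4, Section 2].

We recover the main theorem of [10] in full. Its companion for an inequality constraint, [10, Theorem 2.2], cannot be recovered as printed, because it is false in infinite dimensions. We prove it with a two-sided Palais–Smale condition. We also prove it with the printed one-sided condition for perturbations that retain the original feasible points.

Section 2 contains the statements and Section 3 the one estimate that we need. The proof is completed in Section 4, and the counterexample is given in Section 5.

## 2. THE MAIN RESULTS

Let $(X,\|\cdot\|)$ be a Banach space. We write $B(x,r)$ and $B^0(x,r)$ for the closed and the open ball, and $\inf(\psi)$ for the infimum of a function $\psi$ over $X$. For a locally Lipschitz function $g:X\to\mathbb R$ put

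$$g^0(x,h)=\limsup_{z\to x,\ t\to0+}\frac{g(z+th)-g(z)}{t},\qquad \Xi_g(x)=\inf_{\|h\|\le1}g^0(x,h)\le 0 .$$

The point $x$ is *critical* for $g$ if $g^0(x,h)\ge0$ for all $h\in X$. This means that $0$ belongs to Clarke's generalized gradient $\partial g(x)$.

Let $p(t)=|t|$ in the *equality case* and $p(t)=\max\{t,0\}$ in the *inequality case*. For $f,g:X\to\mathbb R$, $c\in\mathbb R$ and $\lambda>0$, the feasible set and the penalty function are

$$A_{g,c}=\{z\in X: p(g(z)-c)=0\},\qquad \psi_\lambda(z)=f(z)+\lambda\,p(g(z)-c).$$

The triple $(f,g,c)$ defining $\psi_\lambda$ will be clear from the context.

The unperturbed data are those of [10]. Let $\phi:[0,\infty)\to\mathbb R$ be increasing, with $\phi(t)\to\infty$ as $t\to\infty$. Let $f_0,g_0:X\to\mathbb R$ be locally Lipschitz, with $f_0(z)\ge\phi(\|z\|)$ for all $z$. Let $a_0<c_0<b_0$ and $\theta\in A_{g_0,c_0}$, and fix $\bar M>\|\theta\|+4$ such that $\phi(\bar M-4)>f_0(\theta)+4$. Set

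$$B=B(0,\bar M),\qquad m=\inf\{f_0(z):z\in A_{g_0,c_0}\}.$$

Then $\phi(0)\le m\le f_0(\theta)$, and

$$\phi(\|z\|)\le f_0(\theta)+4\quad\text{implies}\quad \|z\|<\bar M-4. \tag{2.1}$$

For $\alpha,M>0$ let $\mathcal P(\alpha,M)$ be the set of triples $(f,g,c)$, with $f,g:X\to\mathbb R$ continuous, such that

- $f(z)\ge\phi(\|z\|)$ for all $z\in X$;
- $|c-c_0|\le\alpha$, and $|f-f_0|\le\alpha$ and $|g-g_0|\le\alpha$ on $B$;
- on $B$, the function $f-f_0$ is $M$-Lipschitz and the function $g-g_0$ is $\alpha$-Lipschitz.

In the notation of [10], this says that $f\in\mathcal U_\phi(f_0,\bar M,\alpha,M)$, $g\in\mathcal U(g_0,\bar M,\alpha,\alpha)$ and $|c-c_0|\le\alpha$.

To ease comparison, we keep the labels of [10] for the assumptions.

**(A1)** $f_0$ is Lipschitz on $B$, with a constant $L$.

**(A4), (A5)** No point $y$ with $g_0(y)=c_0$ and $f_0(y)=m$ is critical for $g_0$. This is called (A4) in the equality case and (A5) in the inequality case.

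**(A6)** If $y_k\in B^0(0,\bar M)$, $g_0(y_k)\in[a_0,b_0]$ and $\Xi_{g_0}(y_k)\to0$, then $\{y_k\}$ has a norm convergent subsequence.

**(A7)** The same condition holds with $[c_0,b_0]$ in place of $[a_0,b_0]$.

**Theorem 2.1.** *In the equality case, assume (A1), (A4) and (A6), and let $M>0$. Then there are $\alpha,\lambda_0,\delta_0>0$ such that every $(f,g,c)\in\mathcal P(\alpha,M)$ has the following property:*

**(E)** *if $\lambda\ge\lambda_0$ and $x\in X$ satisfies $\psi_\lambda(x)\le\inf(\psi_\lambda)+\delta_0$, then there is $y\in A_{g,c}$ with*

$$f(y)+\|y-x\|\le\psi_\lambda(x). \tag{2.2}$$

**Theorem 2.2.** *In the inequality case, assume (A1) and (A5), and let $M>0$.*

1. *If (A6) holds, then there are $\alpha,\lambda_0,\delta_0>0$ such that every $(f,g,c)\in\mathcal P(\alpha,M)$ has property (E).*
2. *If (A7) holds, then there are $\alpha,\lambda_0,\delta_0>0$ such that every $(f,g,c)\in\mathcal P(\alpha,M)$ with $A_{g_0,c_0}\cap B\subset A_{g,c}$ has property (E).*

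**Remark 2.1.** Since $f(y)=\psi_\lambda(y)\ge\inf(\psi_\lambda)$, inequality (2.2) gives the linear estimate

$$\|y-x\|\le\psi_\lambda(x)-\inf(\psi_\lambda).$$

Given $\epsilon>0$, put $\delta=\min\{\epsilon/2,\delta_0\}$. Whenever $\lambda\ge\lambda_0$ and $\psi_\lambda(x)\le\inf(\psi_\lambda)+\delta$, we obtain $y\in A_{g,c}$ with

$$\|y-x\|\le\epsilon,\qquad f(y)\le\psi_\lambda(x)\le\inf(\psi_\lambda)+\delta .$$

In the equality case this is exactly the conclusion of [10, Theorem 2.1].

**Remark 2.2.** In [10] it is also assumed that $\theta$ is noncritical if $g_0(\theta)=c_0$; this is (A0) there. It is further assumed that $m$ is approached along feasible points with the same property; this is (A2) in the equality case and (A3) in the inequality case. We use none of these conditions.

The statement of [10, Theorem 2.2] is the inequality case of the conclusion in Remark 2.1, for all triples in $\mathcal P(\alpha,M)$, under (A0), (A1), (A3), (A5) and (A7). If $\dim X<\infty$, then (A6) is automatic and that statement follows from Theorem 2.2(1). In all other spaces it fails.

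**Theorem 2.3.** *Let $X$ be infinite-dimensional. In the inequality case there are data satisfying (A0), (A1), (A3), (A5) and (A7) with the following property. For all $\alpha,\lambda>0$ there is $c\in[c_0-\alpha,c_0]$ such that $A_{g_0,c}\neq\emptyset$ and the penalty function of $(f_0,g_0,c)$ satisfies*

$$\inf(\psi_\lambda)<\inf\{f_0(y):y\in A_{g_0,c}\}.$$

## 3. AUXILIARY RESULTS

Theorems 2.1 and 2.2 rely on two classical facts. The first is that, for a locally Lipschitz $g$ and a fixed $h$, the function $g^0(\cdot,h)$ is upper semicontinuous [2, Proposition 2.1.1]. The second is Ekeland's principle [5], in the form given in [1, Chapter 5, Section 3]: *if $\psi:X\to\mathbb R$ is continuous and bounded below and $x\in X$, then there is $y\in X$ such that*

$$\psi(y)+\|y-x\|\le\psi(x),\qquad \psi(y)\le\psi(z)+\|z-y\|\ \text{ for all } z\in X. \tag{3.1}$$

**Lemma 3.1.** *Assume (A1). Let $k$ be a natural number and let $(f,g,c)\in\mathcal P(k^{-2},M)$. Suppose that a point $y\notin A_{g,c}$ satisfies*

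$$\psi_k(y)\le\inf(\psi_k)+\frac1k,\qquad \psi_k(y)\le\psi_k(z)+\|z-y\|\ \text{ for all } z\in X. \tag{3.2}$$

*Then $\|y\|<\bar M-4$ and*

$$f_0(y)\le m+\frac5k,\qquad |g_0(y)-c_0|\le\frac{m+6-\phi(0)}k,\qquad \Xi_{g_0}(y)\ge-\frac{L+M+2}k. \tag{3.3}$$

*Proof.* Let $w\in A_{g_0,c_0}$ satisfy $f_0(w)\le f_0(\theta)$. Then $w\in B$ by (2.1). Since $p$ is 1-Lipschitz and $p(g_0(w)-c_0)=0$,

$$\psi_k(w)\le f_0(w)+k^{-2}+k\cdot2k^{-2}\le f_0(w)+3/k.$$

Taking the infimum over such $w$ gives $\inf(\psi_k)\le m+3/k$. As $y$ is infeasible, $p(g(y)-c)=|g(y)-c|>0$. Hence, by (3.2),

$$f(y)+k|g(y)-c|\le m+4/k .$$

We have $f(y)\ge\phi(\|y\|)\ge\phi(0)$. Therefore $\|y\|<\bar M-4$ by (2.1), and $|g(y)-c|\le(m+4-\phi(0))/k$. Replacing $f(y),g(y),c$ by $f_0(y),g_0(y),c_0$ changes each by at most $k^{-2}$. This gives the first two inequalities of (3.3).

Let $s\in\{1,-1\}$ be the sign of $g(y)-c$. For all $z$ near $y$ we have $z\in B$ and $p(g(z)-c)=s(g(z)-c)$. For these $z$, (3.2) gives

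$$\begin{aligned}0&\le f(z)-f(y)+ks\,(g(z)-g(y))+\|z-y\|\\ &\le ks\,(g_0(z)-g_0(y))+(L+M+k^{-1}+1)\|z-y\|.\end{aligned}$$

Put $\kappa=(L+M+2)/k$, let $\|h\|\le1$, and take $z=y+sth$ with $t>0$ small. We obtain

$$g_0(y+th)-g_0(y)\ge-\kappa t\quad\text{if } s=1,\qquad\qquad g_0(y)-g_0(y-th)\ge-\kappa t\quad\text{if } s=-1.$$

In both cases $g_0^0(y,h)\ge-\kappa$ by the definition of $g_0^0$; in the second case the base point is $y-th$. ∎

## 4. PROOF OF THEOREMS 2.1 AND 2.2

Call a triple *$k$-admissible* if it belongs to $\mathcal P(k^{-2},M)$ and, in the case of Theorem 2.2(2), also satisfies $A_{g_0,c_0}\cap B\subset A_{g,c}$.

**Step 1.** *There is a natural number $k$ such that, for every $k$-admissible triple, every point $y$ satisfying (3.2) lies in $A_{g,c}$.*

Otherwise, for each $k$ there are a $k$-admissible triple and a point $y_k$, infeasible for that triple, which satisfies (3.2). By Lemma 3.1,

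$$\|y_k\|<\bar M-4,\qquad \limsup_{k\to\infty} f_0(y_k)\le m,\qquad g_0(y_k)\to c_0,\qquad \Xi_{g_0}(y_k)\to0 .$$

In the case of Theorem 2.2(2), admissibility also gives $y_k\notin A_{g_0,c_0}$, that is, $g_0(y_k)>c_0$. So (A6), or (A7) in that case, applies to a tail of the sequence, and a subsequence converges to a point $y_*$.

By continuity, $g_0(y_*)=c_0$ and $f_0(y_*)\le m$, whence $f_0(y_*)=m$. By upper semicontinuity, $g_0^0(y_*,h)\ge0$ for all $h$. Thus $y_*$ is critical, contrary to (A4) or (A5).

Fix this $k$ and set

$$\alpha=k^{-2},\qquad\lambda_0=k,\qquad\delta_0=k^{-1}.$$

Let $(f,g,c)$ be $k$-admissible.

**Step 2.** *The assertion of (E) holds for $\lambda=k$.*

The function $\psi_k$ is continuous and bounded below by $\phi(0)$. Let $\psi_k(x)\le\inf(\psi_k)+1/k$, and choose $y$ by (3.1) with $\psi=\psi_k$. Then $y$ satisfies (3.2), so $y\in A_{g,c}$ by Step 1. Hence $\psi_k(y)=f(y)$, and the first inequality of (3.1) is (2.2).

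**Step 3.** *The assertion of (E) holds for every $\lambda\ge k$.*

Step 2, applied along a minimizing sequence of $\psi_k$, shows that $A_{g,c}\ne\emptyset$ and that $\inf_{A_{g,c}}f\le\inf(\psi_k)$. Since $\psi_k\le\psi_\lambda$ everywhere and $\psi_\lambda=f$ on $A_{g,c}$,

$$\inf_{A_{g,c}}f\le\inf(\psi_k)\le\inf(\psi_\lambda)\le\inf_{A_{g,c}}f .$$

So these infima coincide. If $\psi_\lambda(x)\le\inf(\psi_\lambda)+1/k$, then also $\psi_k(x)\le\inf(\psi_k)+1/k$. Step 2 now gives $y\in A_{g,c}$ with

$$f(y)+\|y-x\|\le\psi_k(x)\le\psi_\lambda(x).$$

Theorems 2.1 and 2.2 are proved. ∎

## 5. PROOF OF THEOREM 2.3

By Riesz's lemma there are points $u_1,u_2,\ldots\in X$ with $\|u_k\|=6$ and $\|u_j-u_k\|\ge5$ for $j\ne k$. Define the 1-Lipschitz functions

$$f_0(x)=\inf_{k\ge1}\Big(\|x-u_k\|+\frac1k\Big),\qquad g_0(x)=\inf_{k\ge1}\Big(\|x-u_k\|-\frac1k\Big).$$

Put $U_k=B^0(u_k,2)$. If $x\in U_k$ and $j\ne k$, then $\|x-u_j\|>3>\|x-u_k\|+1$. Hence on $U_k$ both infima are attained at the index $k$. Outside $\bigcup_kU_k$ we have $g_0\ge1$. Take

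$$\phi(t)=t-6,\qquad a_0=-\tfrac12,\qquad c_0=0,\qquad b_0=\tfrac12,\qquad\theta=u_1,\qquad\bar M=16 .$$

Since $f_0(x)\ge\|x\|-6$ and $f_0(\theta)=1$, the standing requirements of Section 2 and (A1) hold. Also $g_0^{-1}(c_0)\ne\emptyset$, as required in [10].

We have $g_0(u_k)=-1/k<c_0$ and $f_0(u_k)=1/k$, while $f_0>0$ on $\bigcup_kU_k$, which contains the feasible set. So $m=0$, and this value is not attained. This gives (A0), (A3) and (A5).

If $g_0(x)\in[c_0,b_0]$, then $x\in U_k\setminus\{u_k\}$ for some $k$. On $U_k$ the function $g_0$ is convex, so $g_0^0$ is the ordinary directional derivative there [2, Proposition 2.2.7]. In the unit direction from $x$ to $u_k$ this derivative equals $-1$. Thus $\Xi_{g_0}(x)\le-1$, and (A7) holds vacuously.

Now let $\alpha,\lambda>0$. Choose $k\ge2$ with $2/k\le\alpha$, and then $\tau\in(0,1/k]$ with $1/k+\lambda\tau<1/(k-1)$. Put $c=-1/k-\tau$. Then $c\in[-\alpha,0]$ and $u_1\in A_{g_0,c}$.

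Every $y\in A_{g_0,c}$ lies in some $U_j$, and $-1/j\le g_0(y)<-1/k$ forces $j<k$. Hence $f_0(y)\ge1/(k-1)$. On the other hand,

$$\inf(\psi_\lambda)\le\psi_\lambda(u_k)=\frac1k+\lambda\tau<\frac1{k-1}.$$

Theorem 2.3 is proved. ∎

**Remark 5.1.** For every $M>0$ the triple $(f_0,g_0,c)$ belongs to $\mathcal P(\alpha,M)$. With $\lambda=\lambda_0$, the conclusion of [10, Theorem 2.2] would give, for every $\epsilon>0$, a point $y\in A_{g_0,c}$ with $f_0(y)\le\inf(\psi_\lambda)+\epsilon$. Theorem 2.3 excludes this. The gap in [10] is in Step 3 of Section 4. There (A7) is applied to points $y_k$ that violate the perturbed constraint, but such points need not satisfy $g_0(y_k)\ge c_0$. The equality theorem is not affected.
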